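# Idle Time as a Price: Efficient Fully Online Matching without Forecasts or Replicas

Claude

*Autonomous unpublished manuscript*

*Foster homes, hospital rooms, and shelter beds come free one at a time, no two are alike, and the people who need them cannot wait. We give a mechanism for such markets that uses no forecast and computes no equilibrium: an object's token price falls to zero while it sits idle, and each arrival spends a random budget. The mechanism is strategyproof and equal-type envy-free. Under stationary Poisson arrivals, it is asymptotically ex-post efficient for any space of objects and any distribution of preferences with finitely many acceptable tiers per agent. It withholds objects for a vanishing time, and we determine exactly how fast that time may vanish. We also treat reusable objects with exponential stays, and fixed supply with known, time-varying demand.* (JEL C78, D47, D63)

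## 1 Introduction

An agency that places children in host homes must decide on each child at once, and usually knows only which homes are better, worse, or equally good. Highsmith (2026) formalizes this as online matching with ordinal preferences under a *greedy* constraint: each arrival receives a favorite available object. His Sequential Equilibrium Mechanism (SEM) solves a pseudomarket in every period and is asymptotically efficient in regular markets.

That result assumes that demand can be forecast, that supply is in place at the outset, and that there are many copies of a few objects. In the motivating application, homes become available over time and each home is different. Highsmith defines a large market equilibrium for the *fully online* problem, in which objects also arrive, but leaves its implementation open. He also asks whether the Extended Probabilistic Serial mechanism (EPS) can be run online, and cautions that a fully online version may be impossible.

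We solve both problems for stationary markets, with no forecast and no copies. The *Idle Time Mechanism* (ITM) has one parameter, a holding time $h$. Each object enters at a price of one token, and its price falls linearly to zero over time $h$. Each agent draws a budget uniformly from $[0,1]$ and names her favorite affordable objects. She receives the one that has been idle longest.

Our main result (Theorem 3) is that this one rule works in every market with stationary Poisson arrivals and finitely many acceptable tiers per agent. Let $n$ be the market size, and let $h\to0$ with $nh\to\infty$. Then a planner who reassigns all objects in hindsight, ignoring arrival times and harming no one, can help only $o(n)$ agents in expectation. Objects may come from an arbitrary space. Preferences need no continuity, and equilibria need no regularity. The agents' ranks converge to those of a unique competitive equilibrium, which is EPS when the market has finitely many types.

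ITM relaxes the greedy constraint, since it can deny an agent an object that arrived less than $h$ ago. This cannot be avoided. If $nh$ stays bounded, and in particular under exact greediness, there is a market with two kinds of objects in which every mechanism leaves a constant fraction of agents improvable (Theorem 1).

We prove three further results. With finitely many kinds of objects, every agent arriving after a warm-up receives her EPS lottery or better, up to an explicit error that does not depend on the number of preference types (Theorem 4). The limiting lotteries are also guaranteed when objects are reused after exponential stays (Theorem 5). Finally, with fixed supply and known, time-varying demand, exact greediness is possible even when all objects are distinct: a single tie-breaking order over the objects is asymptotically efficient (Theorem 6).

The main difficulty is that there is no finite price vector whose convergence one could study. We instead construct the equilibrium from the mechanism. One extra arrival changes the stock of idle objects by at most one object, which makes the stock concentrated. We define an object's limiting price by the longest idle time that it reaches with nonvanishing probability. Counting the tokens paid in two ways, by object and by agent, then shows that these prices clear the market.

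### Literature Contribution

**Pseudomarkets.** Token markets for assignment begin with Hylland and Zeckhauser (1979). Random budgets are not our idea. Ashlagi and Shi (2016) and Combe, Nora, and Tercieux (2025) use them in continuum economies. Nguyen, Teytelboym, and Vardi (2025) show, for strict preferences, that they reproduce the Probabilistic Serial mechanism of Bogomolnaia and Moulin (2001). EPS is its extension to indifferences by Katta and Sethuraman (2006). These constructions obtain prices or eating times from the distribution of preferences. ITM never uses that distribution.

**Online Matching.** The closest idea to ours is due to Ashlagi, Leshno, Qian, and Saberi (2022), who show that waiting times in waiting lists discover approximately clearing prices; see also Leshno (2022). Their agents wait and have cardinal utilities, which makes price adjustment a stochastic gradient descent. Our agents cannot wait, and ordinal demand offers no such objective. Assigning the longest idle server is a familiar queueing rule when all acceptable servers are equally good (Adan and Weiss 2014). The value of letting a dynamic market thicken is studied by Akbarpour, Li, and Oveis Gharan (2020). The mechanism in Theorem 6 is the Ranking algorithm of Karp, Vazirani, and Vazirani (1990), with an order derived from equilibrium. Karande, Mehta, and Tripathi (2011) show that Ranking under random arrivals is nearly optimal on graphs with many disjoint perfect matchings.

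**Large Markets.** Che and Kojima (2010), Liu and Pycia (2016), and Highsmith (2026) obtain asymptotic efficiency by replicating finitely many objects. We know of no earlier online ordinal mechanism proved asymptotically efficient for arbitrary distinct objects.

Section 2 gives the model and the impossibility result. Section 3 treats the large market, Section 4 the mechanism, and Section 5 the extensions. Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

A market is $\mathcal M=(X,\mu,I,\lambda,\rho)$.

1. **Objects $(X,\mu)$:** Object characteristics lie in a standard Borel space $X$ with a finite measure $\mu$. The outside option $o$ is always available.
2. **Agents $(I,\lambda)$:** Agent types lie in a standard Borel space $I$ with a finite measure $\lambda$. We normalize $\mu(X)+\lambda(I)=1$.
3. **Preferences $(\rho)$:** A measurable function $\rho:I\times(X\cup\{o\})\to\{1,2,\dots\}$ gives the rank that type $i$ assigns to each option. Lower ranks are better, and equal ranks are indifferent. Write $R(i)=\rho(i,o)$ and $U(i,r)=\{x\in X:\rho(i,x)\le r\}$.
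4. **Arrivals:** In the market of size $n$, objects and agents arrive during $[0,1]$ as independent Poisson processes with rates $n\mu$ and $n\lambda$.

The only restriction on preferences is that each type has finitely many tiers above $o$. The number of tiers need not be bounded across types. If $\mu$ is atomless, no two objects share a characteristic.

### 2.1 The Fully Online Matching Problem

An object is *idle* from its arrival until it is assigned. The idle objects form the *stock*, and an object's *age* is the time it has been idle. A mechanism immediately and permanently gives each arrival an idle object or $o$. It may randomize, but it cannot see the future.

A mechanism is *$h$-greedy* if every agent weakly prefers her assignment to $o$ and to every idle object of age at least $h$. Highsmith's constraint is the case $h=0$.

It is *strategyproof* if no misreport ever improves an agent's assignment, whatever the history and the random draws. It is *equal-type envy-free* if, after any history, the lottery of an arriving type $i$ stochastically dominates, in her own ranking, the lottery that any other type would receive at that moment.

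**Definition 1.** The *loss* of a realized matching is the largest number of agents made strictly better off by a matching of the realized agents and objects that makes no agent worse off. The alternative matching may ignore arrival times. A sequence of mechanisms is *asymptotically efficient* if its expected loss is $o(n)$.

### 2.2 An Impossibility Result

**Theorem 1.** *There is a market with two kinds of objects and three agent types such that the following holds. For every $k>0$ there is $\gamma>0$ such that, for all large $n$ and all $h\le k/n$, every $h$-greedy mechanism has expected loss at least $\gamma n$. This is true even if the mechanism knows the market and the alternative matching must respect arrival times.*

When objects trickle into a market with excess demand, greediness keeps the stock small. The two-object dilemma of Highsmith's Example 1 then recurs at a constant rate. The theorem does not concern markets in which supply arrives in a few large batches.

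## 3 The Large Market Problem

### 3.1 Price Equilibria

A *budget distribution* is a measure $\Lambda$ on pairs $(i,b)\in I\times[0,1]$ that has marginal $\lambda$ and a density with respect to $\lambda\otimes\mathrm{Leb}$. Our main case is *uniform budgets*, $\Lambda=\lambda\otimes\mathrm{Leb}$.

A price function is a measurable $p:X\to[0,1]$, with $p(o)=0$. The cost to type $i$ of reaching rank $r$ is

$$e(i,r)=\operatorname*{ess\,inf}_{x\in U(i,r)}p(x)\quad\text{if }r<R(i),\qquad e(i,r)=0\quad\text{if }r\ge R(i).$$

The essential infimum over a null set is $\infty$. An agent's *demanded rank* and her *expenditure* are

$$d(i,b)=\min\{r:e(i,r)\le b\},\qquad c(i,b)=e(i,d(i,b)).$$

An *allocation* is a measurable $a(i,b,x)\ge0$ such that $\int a\,d\mu\le1$ for each $(i,b)$ and $\int a\,d\Lambda\le1$ for each $x$. Agent $(i,b)$ draws an object from $a(i,b,x)\mu(dx)$ and receives $o$ with the remaining probability. The *shortfall* of $a$ is the mass of agents who receive a rank worse than $d(i,b)$.

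**Definition 2.** A price function $p$ is an *equilibrium* if

1. there are allocations with arbitrarily small shortfall, and
2. $\int c\,d\Lambda\ge\int p\,d\mu$.

The first condition says that supply covers demand. The second says that nothing valuable is left over. The approximation in the first condition is needed. For example, let $\mu=\lambda$ be uniform on $[0,1]$, and let type $i$ accept exactly the objects $x\ge i$. Allocations can serve nearly everyone, but none serves everyone.

### 3.2 Existence, Uniqueness, and Efficiency

Under uniform budgets, type $i$ demands rank $r$ or better with probability
$$F_i(r)=\max\{1-e(i,r),0\}.$$

**Theorem 2.** *In every market:*

*(i) An equilibrium exists for every budget distribution.*

*(ii) Under uniform budgets, it is unique up to $\mu$-null sets.*

*(iii) Its lotteries $F_i$ are then ordinally efficient: no allocation stochastically dominates them for almost every type and strictly so for a positive mass of types.*

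When $X$ and $I$ are finite, these are the EPS lotteries. To see this, read $1-b$ as the eating time. Read $1-p(x)$ as the time at which EPS removes $x$, or as $1$ if it never does. Under EPS, an agent eats from her best surviving tier, and only from those of its objects that survive longest. Every removed object is fully eaten. Thus EPS satisfies Definition 2, and part (ii) identifies the two.

## 4 The Online Matching Problem

### 4.1 The Idle Time Mechanism

*Algorithm: Idle Time Mechanism with holding time $h>0$*

1. Post the price $\max\{1-s/h,0\}$ on each idle object of age $s$.
2. When an agent arrives, draw her budget $b$ uniformly from $[0,1]$. Her menu consists of $o$ and all idle objects with posted price at most $b$.
3. She names her favorite options on the menu. If $o$ is among them, she receives $o$. Otherwise she receives the oldest one.

**Theorem 3.** *ITM is $h$-greedy, strategyproof, and equal-type envy-free at every market size. If $h_n\to0$ and $nh_n\to\infty$, then in every market of Section 2:*

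*(i) The expected number of agents whose rank differs from $d(i,b)$, computed at the uniform-budget equilibrium, is $o(n)$.*

*(ii) ITM is asymptotically efficient.*

The choice $h_n=n^{-1/2}$, for instance, works in all these markets. Combining Theorems 1 and 3 gives an exact threshold.

**Corollary 1.** *Let $h_n\to0$. Some sequence of $h_n$-greedy mechanisms is asymptotically efficient in every market of Section 2 if and only if $nh_n\to\infty$.*

The intuition is that objects in high demand are taken young, so they are on offer only at high prices. Objects in low demand grow old and cheap. An indifferent agent is sent to the older object, which saves the scarcer one for someone who needs it.

### 4.2 Finite Markets

No rate of convergence holds uniformly over markets. Given $n$ and $h$, split the arrival rates among $\lceil nh\rceil$ mutually unacceptable copies of the market in Theorem 1. That theorem applies to each copy with $k=1$. A rate must therefore depend on how thick the market is, as in the next result.

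**Theorem 4.** *Let $X$ be finite with $\mu_x>0$ for all $x$, and let $I$ be arbitrary. Put $k=nh\ge1$ and*
$$K=k\min_x\mu_x,\qquad \delta=\sqrt{2\log(13k)/K}.$$
*Under ITM, an agent of any type $i$ arriving at any time $t\ge2h/\delta$ receives rank $r$ or better with probability at least $F_i(r)-4\delta$, for every $r$.*

Here $K$ is the expected number of arrivals of the rarest kind of object during one holding time. The bound is unaffected by ties or near-ties in equilibrium prices.

### 4.3 Comparison to Existing Mechanisms

**Sequential Equilibrium Mechanism.** SEM uses a forecast, so it can save objects for a predictable change in demand. ITM cannot. It does adapt, however: the guarantee that nearly all agents obtain at least their demanded rank holds from any initial stock.

**Online Combinatorial Assignment Mechanism.** Nguyen, Teytelboym, and Vardi (2023) also dispense with a prior, by computing an equilibrium on an initial sample. They allow bundles, which we do not. They assume strict preferences, fixed supply, and capacities that are large relative to the number of agent types.

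## 5 Extensions

### 5.1 Reusable Objects

Homes and beds return to the market after use. Suppose that a population of objects is drawn once from a Poisson process with intensity $n\mu$, and that agents arrive at rate $n\lambda$ forever. Stays are independent and exponential with mean one. The initial state is arbitrary, provided it is independent of future arrivals and stays. ITM runs as before, with an object's age reset to zero when it is released.

**Theorem 5.** *Let $h_n\to0$ and $nh_n\to\infty$ in the reusable model with exponential stays. Let $F^{n,t}_i(r)$ be the probability that type $i$, arriving at time $t$, receives rank $r$ or better under ITM. For every $t_0>0$,*
$$\sup_{t\ge t_0}\int\max_r\big(F_i(r)-F_i^{n,t}(r)\big)_+\,\lambda(di)\longrightarrow0 .$$

Each object is released at rate at most one, so the long-run supply constraint is the one in the definition of an allocation. By Theorem 2(iii), the lotteries $F_i$ are efficient under that constraint.

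### 5.2 Fixed Supply and Exact Greediness

We now return to the setting of SEM, but with arbitrary distinct objects. All objects are drawn at time zero from a Poisson process with intensity $n\mu$. Agents arrive one at a time. Their types and arrival times form an independent Poisson process in which $(i,1-t)$ has intensity $n\Lambda$, for some budget distribution $\Lambda$. Demand may therefore change arbitrarily over time. The designer knows the market and $\Lambda$.

A *score mechanism* first gives each object an independent random score, with a distribution that depends on its characteristic. Each arrival then receives a favorite among $o$ and all idle objects. Ties go to $o$ and otherwise to the lowest score. Such a mechanism is exactly greedy and strategyproof.

**Theorem 6.** *In every fixed-supply market with known demand, some sequence of score mechanisms is asymptotically efficient.*

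## 6 Conclusion

In a stationary market with tiered preferences, the time an object has been idle is enough to price it. A caseworker who knows only these times can implement EPS in the limit, with exact incentives and without sorting homes or children into types. The cost is a brief holding period, which Theorem 1 shows to be necessary.

We do not know whether the rate in Theorem 4 is optimal among mechanisms that use no forecast. It is also open whether Theorem 5 extends to general or type-dependent stays, and what can be achieved when agents have infinitely many tiers.

## A Proof Appendix

We use two facts about a Poisson process $\Pi$ with finite intensity $m$ (Last and Penrose 2017, Theorems 4.1 and 18.7).

- *Mecke's formula.* For measurable $H\ge0$, $\;E\sum_{z\in\Pi}H(z,\Pi)=\int E\,H(z,\Pi+\delta_z)\,m(dz)$.
- *The Poincaré inequality.* For square-integrable $H$, $\;\operatorname{Var}H(\Pi)\le\int E\,(H(\Pi+\delta_z)-H(\Pi))^2\,m(dz)$.

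### Proof of Theorem 1

Let $X=\{x,y\}$, each with mass $1/8$. The three agent types have mass $1/4$ each and preferences $x\sim y\succ o$, $\;x\succ y\succ o$, and $y\succ x\succ o$. Rescale time so that the horizon is $n$. Call an object *old* if its age is at least $k$. Every agent does at least as well as with any old object.

**Claim 1:** At any time $t$, the stock has size at most $q=\lceil k/2+1\rceil$ with probability at least $1/2$.

Let $s$ be the supremum of the times up to $t$ with no old object. Every agent arriving in $(s,t]$ takes an object. So the stock at $t$ is at most the number of objects arriving in $[s-k,t]$ minus the number of agents arriving in $(s,t]$.

The objects in $[t-k,t]$ contribute at most $k/4$ in expectation. The remainder is bounded by the maximum of a random walk with up-rate $1/4$ and down-rate $3/4$, which has mean $1/2$. Markov's inequality proves the claim.

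**Claim 2:** Each window of length $2k+3$ contains an improving swap with probability bounded away from zero.

Consider the following pattern of arrivals, in order:

- nothing for time $k$;
- exactly $q$ agents and no objects, in one time unit;
- one $x$, one $y$, and no agents, in one time unit;
- nothing for time $k$;
- in one time unit, an indifferent agent, then an agent with strict preferences, and nothing else.

The pattern has probability $\beta>0$, depending only on $k$, independently of the past. If the window begins with at most $q$ objects, the first $q$ agents empty the stock. The last two agents then receive the new $x$ and $y$. With probability $1/2$, the second prefers the object given to the first. Swapping helps her, harms no one, and respects arrival times.

Swaps in disjoint windows can be made together. So the expected loss is at least $(\beta/4)\lfloor n/(2k+3)\rfloor$. $\blacksquare$

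### Four Lemmas

The first lemma is the familiar vacancy-chain property of serial dictatorships. It holds path by path, for ITM and for score mechanisms.

**Lemma A.1.** *Fix all arrivals, budgets, and scores. Adding $j$ objects, initially or as later arrivals, enlarges the stock at each time by at most $j$ objects and removes none. Adding one agent removes at most one object from the stock at each time and adds none.*

*Proof.* Each agent takes the first available option on a strict list that does not depend on the stock. Suppose she faces stocks $Q\subseteq Q'$. If her choice from $Q'$ lies in $Q\cup\{o\}$, she makes the same choice from $Q$. Otherwise she removes one object from $Q'\setminus Q$, and her choice from $Q$ adds at most one to it. In both cases the inclusion persists and the difference does not grow. Induct over arrivals. $\blacksquare$

For a price function $p$, define the *gap*
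$$g(i,b)=\min\{1,\;e(i,d(i,b)-1)-b\}>0,$$
where $e(i,0)=\infty$. By Fubini's theorem, $p(x)\ge e(i,\rho(i,x))$ for almost every $(i,x)$. For these pairs, and for $x=o$, every $b$ satisfies

$$\rho(i,x)\le d(i,b)\Rightarrow p(x)\ge c(i,b),\qquad \rho(i,x)<d(i,b)\Rightarrow p(x)\ge b+g(i,b).\tag{1}$$

Since agents and objects arrive independently, (1) holds almost surely for all realized pairs.

For each $i$, the function $e(i,\cdot)$ takes finitely many values. Hence $c(i,b)<b$ almost everywhere. Also, for $\gamma\le 1$, the set $\{b:g(i,b)<\gamma\}$ has length at most $R(i)\gamma$. By absolute continuity of $\Lambda$,
$$\omega(\gamma):=\sup_p\Lambda\{g<\gamma\}\to0\quad\text{as }\gamma\to0.$$

**Lemma A.2.** *Let $p$ be an equilibrium, and take allocations whose shortfalls tend to zero. Then the value of unassigned supply tends to zero. For each $\eta>0$, all but a vanishing mass of agents receive an option $x$ with*
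$$\rho(i,x)=d(i,b)\quad\text{and}\quad p(x)\le\min\{b,\;c(i,b)+\eta\}.$$

*Proof.* Consider an allocation with shortfall $\varepsilon$. By (1), $p(x)-c(i,b)\ge0$ except for a mass $\varepsilon$ of agents, for whom it is at least $-1$. Therefore the value of unassigned supply, plus the integral of $(p(x)-c(i,b))_+$ over agents, is at most
$$\int p\,d\mu-\int c\,d\Lambda+\varepsilon\le\varepsilon.$$
Since $c<b$ almost everywhere, the price bound follows. By (1), $p(x)\le b$ rules out a rank better than $d(i,b)$. $\blacksquare$

**Lemma A.3.** *Let agents and objects be independent Poisson processes with intensities $n\Lambda$ and $n\mu$. Suppose $\int p\,d\mu-\int c\,d\Lambda\le\delta$ for some $\delta\ge0$. Given a random matching, let $W$ count the agents with rank worse than $d$. Let $V$ be the largest number of agents with rank better than $d$ in any matching that makes no one worse off. Then the loss is at most $W+V$, and for every $\gamma\in(0,1]$,*
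$$EV\le n\,\omega(\gamma)+(EW+\delta n+\sqrt n)/\gamma .$$

*Proof.* An improved agent either had a rank worse than $d$ or now has a rank better than $d$. This gives the first statement.

Apply (1) to a matching that attains $V$. Since $b\ge c$,
$$\sum_{\text{objects}}p\;\ge\sum_{\text{agents}}c\;-\;W\;+\sum_{\text{agents counted by }V}g.$$
The variable $\sum p-\sum c$ has mean at most $\delta n$ and variance at most $n$. Counting the agents with $g<\gamma$ separately gives the bound. $\blacksquare$

The last lemma is a gross substitutes inequality in the spirit of Arrow, Block, and Hurwicz (1959). It is easier to state in terms of ages. Write
$$\tau=1-p,\qquad u=1-b,\qquad T(i,r)=1-e(i,r).$$

**Lemma A.4.** *Let $p$ be an equilibrium under uniform budgets. Let $A:X\to\mathbb R$ be measurable, and put $\alpha(i,r)=\operatorname{ess\,sup}_{U(i,r)}A$, which is $-\infty$ on null sets. Fix $\theta\in(0,1)$ and $\kappa\ge0$. Let $B=\{A<\theta\tau-\kappa\}$. Let $G$ be the set of $(i,u)\in I\times[0,1]$ such that some $r<R(i)$ satisfies*
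$$\alpha(i,r-1)<u\le\alpha(i,r)<\theta T(i,r)-\kappa .$$
*Then $(\lambda\otimes\mathrm{Leb})(G)\le\theta\mu(B)$.*

*Proof.* Take $(i,u)\in G$ and put $u'=(u+\kappa)/\theta$. Then $0\le u'<T(i,r)\le1$. So $r'=d(i,1-u')$ satisfies $r'\le r$ and $T(i,r')\ge u'$. We have
$$\alpha(i,r')<\theta T(i,r')-\kappa .$$
This is given if $r'=r$. If $r'<r$, it follows from $\alpha(i,r')<u=\theta u'-\kappa$.

Consequently, almost every object of rank $r'$ whose price is close enough to $e(i,r')$ lies in $B$. The allocations of Lemma A.2 therefore give objects in $B$ to all but a vanishing mass of the agents $(i,u')$. These agents have mass $(\lambda\otimes\mathrm{Leb})(G)/\theta$, which must be at most $\mu(B)$. $\blacksquare$

### Proof of Theorem 2

Measure time in units of $h$. Run ITM on $[0,\infty)$ from an empty stock, with objects arriving at rate $k\mu$ and agents $(i,b)$ at rate $k\Lambda$. We show that every sequence $k\to\infty$ has a subsequence that yields an equilibrium.

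For $s\in[0,1]$, let $S_k(t,x,s)$ be the probability that an object $x$ added at time $t$ is still idle at time $t+s$. This is nondecreasing in $t$. Indeed, for $t<t'$, emptying the stock at time $t'-t$ gives a shifted copy of the process, and by Lemma A.1 it only shrinks later stocks.

By weak\* compactness and a diagonal argument, pass to a subsequence along which
$$S_k(L,\cdot,\cdot)\to\sigma_L\quad\text{weak* in }L^\infty(\mu\otimes\mathrm{Leb})$$
for every integer $L\ge1$. Define
$$\sigma=\sup_L\sigma_L,\qquad\tau(x)=\min\Big\{s\in[0,1]:\int_s^1\sigma(x,v)\,dv=0\Big\},\qquad p=1-\tau .$$
By construction, for each $L$,
$$\int_X\int_{\tau(x)}^1S_k(L,x,s)\,ds\,\mu(dx)\to0.\tag{2}$$

**Claim 1:** Let $s\in[0,1)$, and let $B\subseteq X$ satisfy $\mu(B\cap\{\tau>s\})>0$. There are $L$ and $\gamma>0$ such that, with probability tending to one, the stock at time $L$ contains at least $\gamma k$ objects in $B$ of age at least $s$.

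We have $\int_B\int_s^1\sigma>0$, so $\int_B\int_s^1\sigma_{L-1}>2\gamma$ for some $L\ge2$ and $\gamma>0$. Let $N$ count the idle objects in $B$ with age in $[s,1]$ at time $L$. By Mecke's formula and monotonicity, for large $k$,
$$EN=k\int_B\int_s^1S_k(L-v,x,v)\,dv\,d\mu\;\ge\; k\int_B\int_s^1S_k(L-1,x,v)\,dv\,d\mu\;\ge\;2\gamma k .$$
By Lemma A.1, adding one agent or object changes $N$ by at most one. The Poincaré inequality gives $\operatorname{Var}N\le kL$, and Chebyshev's inequality proves the claim.

Now fix $\varepsilon\in(0,1)$. If $d(i,b)<R(i)$, say that agent $(i,b)$ is *stocked out* when no idle object has both rank at most $d(i,b)$ and posted price at most $\min\{b,c(i,b)+\varepsilon\}$. Agents with $d(i,b)=R(i)$ are never stocked out. An agent who is not stocked out receives rank $d(i,b)$ or better.

Let $f_k(i,b,t)$ be the probability of being stocked out at time $t$. It is nonincreasing in $t$, by the same shift argument as before. For almost every $(i,b)$ we have $c<b$, so Claim 1 with $B=U(i,d(i,b))$ shows that $f_k(i,b,L)\to0$ for all large $L$. The reverse Fatou lemma and dominated convergence give
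$$\phi(L):=\limsup_k\int f_k(i,b,L)\,d\Lambda\longrightarrow0\quad\text{as }L\to\infty.\tag{3}$$

**Claim 2:** There are allocations with arbitrarily small shortfall.

Add to the process an object $x$ at time $t'$ and an agent $(i,b)$ at time $t>t'$. Let $P_k(i,b,t,x,t')$ be the probability that she takes it. Define
$$a(i,b,x)=\frac kM\int_0^M\int_0^tP_k(i,b,t,x,t')\,dt'\,dt .$$
By Mecke's formula, $a(i,b,x)\mu(dx)$ is the distribution of the object taken by an agent $(i,b)$ arriving at a uniform time in $[0,M]$. Likewise, $\int a\,d\Lambda$ is the probability that an object $x$ arriving at a uniform time in $[0,M]$ is taken by time $M$.

So $a$ is an allocation. Its shortfall is at most $L/M+\int f_k(i,b,L)\,d\Lambda$, which (3) makes arbitrarily small.

**Claim 3:** $\int c\,d\Lambda\ge\int p\,d\mu$.

Fix integers $L<M$. Let $Y_k$ be the expected total of posted prices paid during $[0,M]$, divided by $kM$.

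First count by objects. The price paid for an object is $\int_0^1\mathbf 1\{\text{taken by age }s\}\,ds$. For an object $x$ arriving before $M-1$, this is paid by time $M$. Its expectation is at least $\int_{\tau(x)}^1(1-S_k(M,x,s))\,ds$. By (2),
$$\liminf_kY_k\ge(1-1/M)\int p\,d\mu .$$

Next count by agents. No one pays more than $1$. An agent who is not stocked out and receives exactly rank $d$ pays at most $c+\varepsilon$, because she takes the cheapest affordable option of that rank. Every other agent falls into one of three groups:

- She arrives before $L$, or arrives later and is stocked out. This group contributes at most $L/M+\phi(L)$ in the limit.
- She has $g<\varepsilon$. This group contributes at most $\omega(\varepsilon)$.
- She has $g\ge\varepsilon$ and receives an object $x$ of rank better than $d$.

In the third case, (1) gives $\tau(x)+\varepsilon\le1-b$. Since the object was affordable, it stayed idle until age $\tau(x)+\varepsilon\le1$. By Markov's inequality and (2), the expected number of such objects is at most
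$$\frac{kM}{\varepsilon}\int_X\int_{\tau(x)}^1S_k(M,x,s)\,ds\,d\mu=o(k).$$

Comparing the two counts,
$$(1-1/M)\int p\,d\mu\le\int c\,d\Lambda+\varepsilon+L/M+\phi(L)+\omega(\varepsilon).$$
Let $M\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. This proves the claim and part (i).

**Claim 4:** The equilibrium under uniform budgets is unique.

Let $p$ and $p'$ be equilibria. Fix $\theta\in(0,1)$, and apply Lemma A.4 with $A=\tau'$ and $\kappa=0$, so that $B=\{\tau'<\theta\tau\}$. For $0<\eta<1-\theta$, let $B_\eta=\{\tau'+\eta<\theta\tau\}$.

On $B_\eta$ we have $p'>1-\theta$. By Lemma A.2, the allocations for $p'$ assign all but a vanishing part of $B_\eta$. All but a vanishing mass of the recipients have $\rho(i,x)=d'(i,b)=:r$ and $p'(x)\le c'(i,b)+\eta$. For them $c'>0$, so $r<R(i)$, and
$$\alpha(i,r-1)<u\le\alpha(i,r)\le\tau'(x)+\eta<\theta\tau(x)\le\theta T(i,r).$$
They therefore lie in $G$, which gives $\mu(B_\eta)\le\theta\mu(B)$.

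Letting $\eta\to0$ shows that $\mu(B)=0$. Letting $\theta\to1$ shows that $\tau'\ge\tau$ almost everywhere. Symmetry proves part (ii).

**Claim 5:** The lotteries $F_i$ are ordinally efficient.

Suppose an allocation gives almost every type a lottery that stochastically dominates $F_i$. Within each type, redistribute the outcomes across budgets so that higher budgets receive better ranks. The result is an allocation with the same lotteries and zero shortfall. By Lemma A.2, almost every agent receives exactly rank $d(i,b)$. So the lotteries over ranks equal $F_i$ for almost every type. $\blacksquare$

### Proof of Theorem 3

An agent's menu does not depend on her report or type, and she receives a favorite option from it. This gives strategyproofness and equal-type envy-freeness. Objects of age at least $h$ are on every menu, so ITM is $h$-greedy.

Put $k=nh_n$. Every subsequence has a further subsequence along which the construction above applies. By Theorem 2(ii), it always produces the same equilibrium. Along such a subsequence, the number $W$ of agents with rank worse than $d$ satisfies
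$$EW/n\le Lh_n+\int f_k(i,b,L)\,d\Lambda\quad\text{for every }L.$$
By (3), $EW/n\to0$ along this subsequence, and hence along the whole sequence.

Apply Lemma A.3 with $\delta=0$, letting $n\to\infty$ and then $\gamma\to0$. This gives $EV=o(n)$. Both the loss and the number of agents whose rank differs from $d$ are at most $W+V$. $\blacksquare$

### Proof of Theorem 4

We may assume $\delta<1$. Measure time in units of $h$. Objects of the same kind are taken in order of arrival. Let $A_x(t)$ be $t$ minus the arrival time of the first unassigned object of kind $x$. It is negative if that object has yet to arrive.

The vector $A$ is a Markov process. Each coordinate grows at rate one. When an object of kind $x$ is taken, $A_x$ drops by an independent exponential amount with rate $k\mu_x$. Let $v_x$ be the rate at which kind $x$ is taken in the current state. Define
$$z_x=\frac{\tau_x-A_x}{1+\tau_x},\qquad\eta=\frac{K\delta}2,\qquad\Psi=\sum_x\mu_xe^{\eta z_x},\qquad\Phi=\sum_x\mu_x(1+\tau_x)e^{\eta z_x}.$$

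**Claim 1:** $\sum_xv_xe^{\eta z_x}\le ke^{\eta\delta}+k(1-\delta)\Psi$.

For $s\in(0,1)$, the set $\{z>s\}$ is the set $B$ of Lemma A.4 with $\theta=1-s$ and $\kappa=s$. An agent who takes $x\in B$ at rank $r$ has
$$\alpha(i,r-1)<u\le\alpha(i,r)=A_x<\theta T(i,r)-\kappa,$$
so she lies in $G$. Hence
$$\sum_{x:z_x>s}v_x\le k(1-\delta)\,\mu\{z>s\}\quad\text{for all }s\ge\delta.$$
(For $s\ge1$ the left side is zero.) For $s<\delta$ the left side is at most $k$. Integrating against $\eta e^{\eta s}ds$ proves the claim.

**Claim 2:** $E\Phi(t)\le12e^{\eta\delta}/\delta$ for $t\ge2/\delta$.

A jump of $z_x$ is exponential with rate $k\mu_x(1+\tau_x)\ge K$. In expectation it therefore raises $\Phi$ by at most $\eta e^{\eta z_x}/(k(1-\delta/2))$. Between jumps, $\Phi$ falls at rate $\eta\Psi$. By Claim 1 and $\Psi\ge\Phi/2$, the drift of $\Phi$ is at most
$$-\eta\Psi+\eta\,\frac{e^{\eta\delta}+(1-\delta)\Psi}{1-\delta/2}\;\le\;-\frac{\eta\delta}4\Phi+2\eta e^{\eta\delta}.$$
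Jump rates are bounded and jumps start from $z_x\le1/2$, so Dynkin's formula applies. Initially $z_x$ is at most $1/2$ plus an exponential variable with rate at least $K$, so $E\Phi(0)\le4e^{\eta/2}$. Thus
$$E\Phi(t)\le4e^{\eta/2-\eta\delta t/4}+8e^{\eta\delta}/\delta,$$
which proves the claim.

Let $Z=\max\{0,\max_xz_x\}$ at a time $t\ge2/\delta$. Since $K\delta\ge1$,
$$Ee^{\eta Z}\le1+\frac kK\,E\Phi\le13k\,e^{\eta\delta}.$$
Jensen's inequality gives $EZ\le\delta+\log(13k)/\eta=2\delta$.

Finally, $A_x\ge\tau_x-2Z$. So an arrival can afford an object of kind $x$ with probability at least $\tau_x-4\delta$. For $r<R(i)$ with $U(i,r)$ nonempty, choose $x\in U(i,r)$ with $\tau_x=F_i(r)$. The other cases are immediate. $\blacksquare$

### Proof of Theorem 5

It suffices to argue along a subsequence of $k=nh_n$ as in the proof of Theorem 2. Fix $(i,b)$ with $d(i,b)<R(i)$ and $c(i,b)<b$. Call an object *suitable* if at time $t$ it is idle, has rank at most $d(i,b)$, and has posted price at most $b$. Take $L$ and $\gamma$ from Claim 1 of that proof, with $B=U(i,d(i,b))$ and $s=1-b$.

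Give each object a rate-one Poisson clock whose rings release it whenever it is occupied. Consider the window $[t-Lh,t]$. For each object whose clock rings in the window, create a *copy* with the same characteristic that arrives at its first ring. Let $Y$ be the stock at the start of the window. We compare several runs of ITM on the window, all with the actual agents and budgets.

**Claim 1:** The run fed by $Y$ and all copies ends with at least $\gamma k/2$ suitable objects, with probability tending to one.

The copies form a Poisson process with intensity $n\mu\otimes e^{-s}ds$ on $s\in[0,Lh]$, independent of the window's agents. Raising the intensity to $n\mu\otimes ds$ adds at most $n(Lh)^2/2=o(k)$ objects in expectation. The claim follows from the choice of $L,\gamma$ and Lemma A.1.

**Claim 2:** The actual stock contains a suitable object, with probability tending to one.

Let the *base run* be fed by $Y$ and the copies of objects outside $Y$. Those copies are actual releases. By Lemma A.1, the actual stock contains the stock of the base run.

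Let $Z\subseteq Y$ be the set of objects from $Y$ that are taken in the base run. Given the state at the start of the window, $Z$ is independent of the clocks of $Y$. Also $E|Z|\le Lk$. So the expected number of copies of objects in $Z$ is at most $L^2hk=o(k)$. Delete those copies from the run in Claim 1. By Lemma A.1, a suitable object remains with probability tending to one.

This new run is the base run plus the copies of $Y\setminus Z$. By Lemma A.1, every object of $Y\setminus Z$ stays idle in it. Its copy is younger and is therefore never taken. So the new run makes the same assignments as the base run. A suitable object in it either belongs to the base stock or is a copy whose older original does. This proves the claim.

These bounds do not depend on $t\ge t_0$ or on the initial state. Integrating over $(i,b)$ shows that the mass of agents with rank worse than $d$ vanishes uniformly in $t$. This implies the theorem. $\blacksquare$

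### Proof of Theorem 6

Index agents by $(i,t)$, with budget $b=1-t$. Fix $\delta\in(0,1)$. By Theorem 2(i), there is an equilibrium $p=1-\tau$ for $\Lambda$ and the reduced supply $(1-\delta)\mu$. (Scaling both measures by a common factor does not affect equilibria, so the normalization is immaterial.) It satisfies $\int p\,d\mu-\int c\,d\Lambda\le\delta$.

Call an agent *active* if $d<R(i)$. By Lemma A.2, there is an allocation $a$, written as a density with respect to $\mu$, with these properties:

- It uses at most a fraction $1-\delta$ of each object.
- It serves only active agents, and all but a mass $\delta^2$ of them.
- It gives agent $(i,t)$ only objects with rank $d$ and $\tau(x)\ge t$.

Let $\nu$ be $(1-\delta)^{-1}$ times the joint measure, under $a$, of an object and its recipient's arrival time. It has a density $q(x,\ell)$ with respect to $\mu\otimes\mathrm{Leb}$, and $\int q(x,\ell)\,d\ell\le1$. Draw the score of an object $x$ from $q(x,\cdot)$, and with the remaining probability draw it uniformly from $[2,3]$. A score $\ell\le1$ satisfies $\ell\le\tau(x)$.

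Let $S_n(x,\ell,t)$ be the probability that an added object $x$ with score $\ell$ is idle at time $t$. The object is taken by the first agent who puts it ahead of her assignment in the run without it. So $S_n$ is nondecreasing in $\ell$ and nonincreasing in $t$.

From any subsequence, extract a further one along which $S_n(\cdot,\ell,t)\to\sigma(\cdot,\ell,t)$ weak\* for all rational $\ell,t\in[0,1]$. Define
$$\zeta(x,\ell)=\sup\{t\in\mathbb Q\cap[0,1]:\sigma(x,\ell',t)>0\text{ for some rational }\ell'<\ell\},$$
which is nondecreasing in $\ell$. Let
$$B=\{(x,\ell)\in X\times(0,1):\zeta(x,\ell)\le\ell\}.$$
Let $D$ be the set of active agents $(i,t)$ such that $(x,t)\in B$ for almost every object $x$ that $a$ gives them. By the definition of $\nu$,
$$\Lambda(D)\le\delta^2+(1-\delta)\nu(B).\tag{4}$$

**Claim 1:** For almost every active $(i,t)\notin D$, there is $\eta>0$ such that, with probability tending to one, an object of rank $d$ and score below $t-\eta$ is idle at time $t$.

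By Lebesgue's differentiation theorem, $\nu$-almost every $(x,t)$ has $\int_{\ell'}^tq(x,\ell)\,d\ell>0$ for all $\ell'<t$. So for almost every such agent there are rationals $\ell'<t<t'$, a number $\eta>0$, and a set $C$ of rank-$d$ objects with $\mu(C)>0$, on which
$$\sigma(x,\ell',t')>0\quad\text{and}\quad\int_{\ell'}^{t-\eta}q(x,\ell)\,d\ell>0.$$
Count the objects in $C$ with scores in $(\ell',t-\eta)$ that are idle at time $t$. By Mecke's formula, the count has mean at least
$$n\int_CS_n(x,\ell',t')\int_{\ell'}^{t-\eta}q(x,\ell)\,d\ell\,d\mu,$$
which is of order $n$. Its variance is at most $n$, by Lemma A.1 and the Poincaré inequality. This proves the claim.

**Claim 2:** $\nu(B)\le\Lambda(D)$.

Fix $\eta>0$. For $\nu$-almost every $(x,\ell)\in B$, the monotone function $\zeta(x,\cdot)$ is continuous at $\ell$. If $\ell<1-\eta$, there are then rationals $\ell'>\ell$ and $t'<\ell+\eta$ with $\sigma(x,\ell',t')=0$. We have $S_n(x,\ell,\ell+\eta)\le S_n(x,\ell',t')$.

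Partitioning these points by the pair $(\ell',t')$ shows that the integral of $S_n(x,\ell,\ell+\eta)$ over them tends to zero. So all but $o(n)$ of the corresponding objects, in expectation, are taken by agents whose arrival times satisfy $t-\eta<\ell$.

Such an object has $\tau(x)\ge\ell>t-\eta$. By (1), its rank is no better than $d$ for any agent with $g\ge\eta$. An inactive agent with $g\ge\eta$ therefore does not take it. Nor does an active one if an object of rank $d$ with score below $t-\eta$ is idle.

By Claim 1, the expected number of takers outside $D$, divided by $n$, has a limit superior that vanishes as $\eta\to0$. This proves the claim.

Claim 2 and (4) give $\Lambda(D)\le\delta$. By Claim 1, $\limsup EW/n\le\delta$. Since the initial subsequence was arbitrary, this holds along the whole sequence. Lemma A.3 with $\gamma=\sqrt\delta$ now gives
$$\limsup_n\frac{E[\text{loss}]}n\le\delta+\omega(\sqrt\delta)+2\sqrt\delta .$$
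The right side vanishes as $\delta\to0$. Letting $\delta=\delta_n$ tend to zero slowly enough proves the theorem. $\blacksquare$
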